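\documentclass{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\fat}{\mathrm{fatdim}_\varepsilon}
\newcommand{\scw}{\mathrm{SCW}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{An Elementary Proof of an Improved Generalization Bound\\ for Data-Driven Low-Rank Approximation}
\author{Claude}
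\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In data-driven low-rank approximation (LRA), a sparse sketching matrix is fitted to sample inputs, and the number of samples needed is governed by the \emph{fat shattering dimension} of the losses. For target rank $k$ and $m\times n$ sketching matrices with $ns$ non-zeros, Sakaue and Oki (AISTATS 2023) bounded this dimension by $\tilde\Ord(nsk)$, whether the positions of the non-zeros are fixed or learned. Their argument uses a derandomized power method, Goldberg--Jerrum algorithms, and Warren's theorem. We revisit their bound, with two outcomes.
\begin{enumerate}
  \item We derive it from two short lemmas that need only textbook algebra. In place of real algebraic geometry, we use the fact that the trace of a stochastic matrix is at most its rank.
  \item The same proof bounds the $\varepsilon$-fat shattering dimension by $15\,ns\ln(6m/\varepsilon)$, for fixed and learned positions alike. This removes the factor $k$, a problem that Sakaue and Oki left open.
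\end{enumerate}
\end{abstract}

\section{INTRODUCTION}\label{sec:introduction}
Sketching is a standard way to speed up low-rank approximation (LRA). To approximate $A\in\R^{n\times d}$ by a matrix of rank $k$, one multiplies it by a sketching matrix $S\in\R^{m\times n}$ with few rows and searches only within the row space of $SA$. A suitable random $S$ works for any given input with high probability \citep{Sarlos2006,Clarkson2009,Clarkson2017}. When the inputs come from a common source, \citet{Indyk2019} found that fitting $S$ to earlier inputs can reduce the error considerably.

How many inputs are needed before such a fit can be trusted? \citet{Bartlett2022} approached this question through the \emph{fat shattering dimension}. For sketching matrices with $s$ non-zeros per column at prescribed positions, they placed it between $\Omega(ns)$ and $\tilde\Ord(nsm)$.\footnote{The notation $\tilde\Ord$ suppresses logarithmic factors.} \citet{Sakaue2023} lowered the upper bound to $\tilde\Ord(nsk)$ and extended it to learned positions. We recall their statement in Section~\ref{subsec:overview}.

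Both upper bounds are proved by designing a branching algorithm that approximates the loss and then counting the sign patterns of its tests. This takes convergence theory for the power method, exact computation of pseudo-inverses, and a theorem from real algebraic geometry. The factor $k$ comes from the branching of that algorithm, so a more direct argument might be both shorter and sharper.

\subsection{Our Contribution}
We give such an argument.

First, we prove the bounds of \citet{Sakaue2023} in two elementary steps. Lemma~\ref{lem:ratio} shows that the ratio of two non-negative polynomials in $S$ tells whether the loss is well above or well below a threshold. Lemma~\ref{lem:rank} uses these ratios to turn a shattered set of size $N$ into a stochastic matrix of trace at least $(3/2)^N$, and bounds its rank by counting monomials. Beyond basic matrix algebra, we use only the Eckart--Young theorem and the fundamental theorem of symmetric polynomials. No result of the two previous papers is needed.

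Second, the proof gives more than was known. Theorem~\ref{thm:main} bounds the $\varepsilon$-fat shattering dimension by $15\,ns\ln(6m/\varepsilon)$, wherever the $ns$ non-zeros lie. This does not depend on $k$ or $d$, and it has no $\Ord(ns\log n)$ term for learning the positions. It is within an $\Ord(\log(m/\varepsilon))$ factor of the $\Omega(ns)$ lower bound whenever the latter applies.

\subsection{Related Work}
The closest works are \citep{Bartlett2022} and \citep{Sakaue2023}, which follow the PAC framework for algorithm selection of \citet{Gupta2017}. From the former we keep the idea of spending the margin $\varepsilon$ on an algebraic approximation of the loss. From the latter we keep the idea of paying for sparsity by counting supports, which its authors trace to \citep{Ahsen2019}. We know of no other proof of the $\tilde\Ord(nsk)$ bound. Recent results of \citet{Le2026} and \citet{Nguyen2026b} cover general losses defined by an inner optimization problem. They rest on elimination of quantified variables, and their bounds grow with the number of inner variables.

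Our tools have well-known antecedents. Lemma~\ref{lem:rank} is modeled on the linear-algebraic bound of \citet{Ronyai2001} on \emph{zero patterns}, in which products of polynomials are evaluated at witness points and compared with the dimension of a polynomial space. Their evaluation matrix is triangular, whereas ours only has a heavy diagonal. Bounding the rank of such a matrix through its trace is a standard device; see, e.g., \citep{Alon2009}.

In Lemma~\ref{lem:ratio}, we use the classical expression of a projection as a limit of regularized inverses \citep{Albert1972}. \citet{Nguyen2026a} also used regularization to remove degeneracy in a generalization proof, for quadratic programs. The sums of $k$ eigenvalues that we consider form the spectrum of the additive compound matrix \citep{Fiedler1974}. For another use of symmetric polynomials to express spectral conditions in terms of matrix entries, see \citep{Hong2024}.

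\section{BACKGROUND}
We write $[n]=\{1,\dots,n\}$, $I_r$ for the identity matrix of order $r$, $\adj$ for the adjugate, and $\norm{\cdot}_F$ for the Frobenius norm. Degrees of polynomials are total degrees, and eigenvalues are counted with algebraic multiplicity. Throughout, $1\le k\le\min\{m,n,d\}$ and $s\in[m]$.

For a square matrix $X$ of order at least $k$ whose eigenvalues are real and non-negative, let $h(X)$ be the sum of its $k$ largest eigenvalues. This number depends only on the non-zero eigenvalues of $X$, and $h$ is continuous on positive semidefinite matrices.

\subsection{Learning Theory}
We measure the complexity of a class of losses as follows.

\begin{definition}[Fat shattering dimension]\label{def:fat}
Let $\Lcal\subseteq[0,1]^\Xcal$ and $\varepsilon>0$. Points $x_1,\dots,x_N\in\Xcal$ are \emph{$\varepsilon$-fat shattered} by $\Lcal$ if there are thresholds $t_1,\dots,t_N\in\R$ and witnesses $L_I\in\Lcal$, one for each $I\subseteq[N]$, with
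\[
  L_I(x_i)>t_i+\varepsilon \ \text{ for } i\in I
  \qquad\text{and}\qquad
  L_I(x_i)<t_i-\varepsilon \ \text{ for } i\notin I.
\]
The supremum of such $N$ is denoted by $\fat(\Lcal)$.
\end{definition}

The thresholds necessarily lie in $(0,1)$, since the losses lie in $[0,1]$. A bound on this dimension yields a sample size at which empirical and expected losses are close uniformly over $\Lcal$ \citep[Chapter~19]{Anthony1999}.

\subsection{Low-Rank Approximation}\label{subsec:lra}
The inputs form the set $\Acal=\{A\in\R^{n\times d}:\norm{A}_F=1\}$. Let $[B]_k$ denote a best approximation of a matrix $B$ in the Frobenius norm among matrices of rank at most $k$. Given $S\in\R^{m\times n}$, the SCW algorithm \citep{Sarlos2006,Clarkson2009,Clarkson2017} computes the compact singular value decomposition (SVD) $SA=U\Sigma V^\top$ and returns $\scw_k(S,A)=[AV]_kV^\top$. If $SA=0$, it returns zero; in that case we read every product containing $V$ as zero. The loss, and the loss class of a set $\Scal\subseteq\R^{m\times n}$, are
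\[
  L(S,A)=\norm{A-\scw_k(S,A)}_F^2
  \qquad\text{and}\qquad
  \Lcal=\{L(S,\cdot)\}_{S\in\Scal}.
\]

The loss has a familiar spectral form. The error $A-[AV]_kV^\top$ is the sum of $A(I_d-VV^\top)$ and $(AV-[AV]_k)V^\top$, whose row spaces are orthogonal. The first has squared norm $1-\norm{AV}_F^2$. By the Eckart--Young theorem, the second has squared norm $\norm{AV}_F^2-h(AVV^\top A^\top)$. Therefore,
\begin{equation}\label{eq:spectral}
  L(S,A)=1-h(AVV^\top A^\top)\in[0,1].
\end{equation}

\subsection{Overview of \texorpdfstring{\citep{Sakaue2023}}{(Sakaue and Oki, 2023)}}\label{subsec:overview}
The following is the result that we will prove and strengthen.

\begin{theorem}[{\citealp[Propositions~3 and~5]{Sakaue2023}}]\label{thm:previous}
Let $\varepsilon>0$ be sufficiently small. If the matrices in $\Scal$ share a sparsity pattern with $s$ positions in each column, then
\[
  \fat(\Lcal)=\Ord\bigl(ns\cdot(\log m+k\log(d/k)+\log(1/\varepsilon))\bigr).
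\]
If they have up to $ns$ non-zeros at arbitrary positions, the same holds with $\log(mn)$ in place of $\log m$.
\end{theorem}

Their proof, like that of \citet{Bartlett2022}, has two stages. The first replaces $L$ by a proxy that can be compared with a threshold by a \emph{Goldberg--Jerrum (GJ) algorithm}, that is, by arithmetic operations and sign tests \citep{Goldberg1995}. The second counts the outcomes of those tests by the theorem of \citet{Warren1968} on sign patterns of real polynomials, once for each sparsity pattern. Sections~\ref{sec:threshold} and~\ref{sec:bound} replace these two stages in turn.

\section{COMPARING THE LOSS WITH A THRESHOLD}\label{sec:threshold}
Two features keep \eqref{eq:spectral} from being a rational function of $S$. The projection $VV^\top$ jumps when the rank of $SA$ drops, and $h$ selects the largest eigenvalues.

\subsection{Previous Approach}
For the projection, \citet{Sakaue2023} branch on the rank of $SA$ and apply a pseudo-inverse formula of \citet{Decell1965}. For the eigenvalues, they adopt the proxy of \citet{Bartlett2022}, which runs the block power method from each of $\binom dk$ starting matrices and keeps the best result. Its accuracy depends on a convergence theorem of \citet{Musco2015} and on a lemma showing that one of the starting matrices is good enough. Comparing all these runs produces the term $k\log(d/k)$ in Theorem~\ref{thm:previous}.

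\subsection{Our Result}
Neither feature requires branching. A shattered set has only finitely many witnesses, so a single small regularization approximates the projection at all of them. Moreover, $h$ is the maximum of the sums of $k$ eigenvalues. We replace this maximum by a power sum, which is symmetric in the eigenvalues and hence a polynomial in the matrix.

\begin{lemma}\label{lem:ratio}
Let $A\in\Acal$, let $t,\varepsilon\in(0,1)$, and let $\Fcal\subseteq\R^{m\times n}$ be finite. There are polynomials $f>0$ and $g\ge0$ on $\R^{m\times n}$, of degree at most $6m^2/\varepsilon$, such that every $S\in\Fcal$ satisfies
\[
  L(S,A)>t+\varepsilon\ \Rightarrow\ f(S)\ge3g(S)
  \qquad\text{and}\qquad
  L(S,A)<t-\varepsilon\ \Rightarrow\ g(S)\ge3f(S).
\]
\end{lemma}

\begin{proof}
Put $G=AA^\top$. For $\eta>0$ and any $S\in\R^{m\times n}$, consider the $m\times m$ matrices
\[
  R=SGS^\top+\eta I_m
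  \qquad\text{and}\qquad
  X=R^{-1}SG^2S^\top.
\]
Here $R$ is positive definite. The matrix $X=(R^{-1}SG)(GS^\top)$ has the same non-zero eigenvalues as the product in the opposite order. In terms of the SVD $SA=U\Sigma V^\top$, with $r=\rank(SA)$, that product is
\[
  GS^\top R^{-1}SG=AV\,\Sigma^2(\Sigma^2+\eta I_r)^{-1}\,V^\top A^\top.
\]
It is positive semidefinite and tends to $AVV^\top A^\top$ as $\eta\to0$. So the eigenvalues $\mu_1,\dots,\mu_m$ of $X$ are real and non-negative, and $h(X)\to1-L(S,A)$ by \eqref{eq:spectral}. Put $u=1-t\in(0,1)$. Since $\Fcal$ is finite, we can fix $\eta>0$ so that, for all $S\in\Fcal$,
\begin{equation}\label{eq:cases}
  L(S,A)>t+\varepsilon\ \Rightarrow\ h(X)<u-\varepsilon
  \qquad\text{and}\qquad
  L(S,A)<t-\varepsilon\ \Rightarrow\ h(X)>u+\varepsilon.
\end{equation}

Let $q=\lceil(m+1)/\varepsilon\rceil\le3m/\varepsilon$, and define
\begin{equation}\label{eq:power}
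  \Phi(X)=\sum_{T\subseteq[m],\,|T|=k}\Bigl(\sum_{j\in T}\mu_j\Bigr)^q,
  \qquad\text{so that}\qquad
  h(X)^q\le\Phi(X)\le2^mh(X)^q.
\end{equation}
As a polynomial in $\mu_1,\dots,\mu_m$, this is symmetric and homogeneous of degree $q$. It is thus a linear combination of products $c_1^{a_1}\cdots c_m^{a_m}$ with $\sum_jja_j=q$, where $c_j$ is the $j$th elementary symmetric polynomial of the eigenvalues. Since $c_j$ is the sum of the $j\times j$ principal minors of $X$, the function $\Phi$ is a homogeneous polynomial of degree $q$ in the entries of $X$. Now set
\[
  f(S)=(u\det R)^q>0
  \qquad\text{and}\qquad
  g(S)=(\det R)^q\,\Phi(X)=\Phi\bigl(\adj(R)\,SG^2S^\top\bigr)\ge0.
\]
Both $\det R$ and the entries of $\adj(R)\,SG^2S^\top$ are polynomials of degree at most $2m$ in $S$. Hence $f$ and $g$ are polynomials of degree at most $2mq\le6m^2/\varepsilon$.

Finally, $g(S)/f(S)=\Phi(X)/u^q$. In the first case of \eqref{eq:cases}, we have $0\le h(X)/u<1-\varepsilon$, so \eqref{eq:power} bounds this ratio above by $2^m\e^{-q\varepsilon}\le2^m\e^{-m-1}\le2/\e^2<1/3$. In the second case, we have $h(X)/u>1+\varepsilon$, so the ratio is at least $(1+\varepsilon)^q\ge1+q\varepsilon\ge3$.
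\end{proof}

\section{UPPER BOUND FOR ARBITRARY SPARSITY PATTERNS}\label{sec:bound}
We now bound the number of tests of this kind whose outcomes can be set independently by a sparse parameter vector, and then apply the bound to LRA.

\subsection{General Result}
Think of the $i$th test as a coin that lands heads with probability $f_i/(f_i+g_i)$. Each witness then defines a distribution on the subsets of $[N]$, and we arrange these distributions as the rows of a matrix.

\begin{lemma}\label{lem:rank}
Let $\nu\in[\ell]$ and $\Delta\ge1$. For $i\in[N]$, let $f_i>0$ and $g_i\ge0$ be polynomials on $\R^\ell$ of degree at most $\Delta$. Suppose that for every $I\subseteq[N]$ some $\rho_I\in\R^\ell$ with at most $\nu$ non-zeros satisfies
\[
  f_i(\rho_I)\ge3g_i(\rho_I)\ \text{ for } i\in I
  \qquad\text{and}\qquad
  g_i(\rho_I)\ge3f_i(\rho_I)\ \text{ for } i\notin I.
\]
Then $N\le5\nu\ln(28\Delta\ell/\nu)$.
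\end{lemma}

\begin{proof}
By rounding down, we may assume that $\Delta$ is an integer. For $I,J\subseteq[N]$, define
\[
  p_J=\prod_{i\in J}f_i\prod_{i\notin J}g_i,
  \qquad
  w=\sum_{J\subseteq[N]}p_J=\prod_{i\in[N]}(f_i+g_i)>0,
  \qquad
  M_{IJ}=\frac{p_J(\rho_I)}{w(\rho_I)}.
\]
The $2^N\times2^N$ matrix $M$ is non-negative and its rows sum to one, so its eigenvalues have modulus at most one. At most $\rank M$ of them are non-zero, which gives $\tr M\le\rank M$. By assumption, every diagonal entry is at least $(3/4)^N$, so $\tr M\ge(3/2)^N$.

On the other hand, each column of $M$ is a linear combination of the vectors $(\pi(\rho_I)/w(\rho_I))_{I\subseteq[N]}$, where $\pi$ runs over the monomials of degree at most $N\Delta$. Such a vector is zero if $\pi$ involves more than $\nu$ variables. Every remaining monomial is obtained by choosing $\nu$ variables and then a monomial of degree at most $N\Delta$ in them. Thus
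\begin{equation}\label{eq:count}
  (3/2)^N\le\tr M\le\rank M\le\binom{\ell}{\nu}\binom{N\Delta+\nu}{\nu}.
\end{equation}

It remains to solve for $x=N/\nu$. The claim is trivial if $x<1$, so let $x\ge1$. Take $\nu$th roots in \eqref{eq:count}, and use $\e^{2/5}<3/2$, $\binom a\nu\le(\e a/\nu)^\nu$, and $x\le5\e^{x/5-1}$, to get
\[
  \e^{2x/5}\le\frac{\e\ell}{\nu}\cdot\e(x\Delta+1)\le\frac{2\e^2\Delta\ell}{\nu}\,x\le\frac{10\e\Delta\ell}{\nu}\,\e^{x/5}.
\]
Since $10\e<28$, we conclude that $x\le5\ln(28\Delta\ell/\nu)$.
\end{proof}

\subsection{Result on Learning-Based LRA}
The two lemmas combine to give our main result.

\begin{theorem}\label{thm:main}
Let $\Scal$ be any set of $m\times n$ matrices with at most $ns$ non-zeros each, and let $\Lcal=\{L(S,\cdot)\}_{S\in\Scal}$. For every $\varepsilon\in(0,1)$,
\[
  \fat(\Lcal)\le15\,ns\ln(6m/\varepsilon).
\]
\end{theorem}

\begin{proof}
Let $A_1,\dots,A_N\in\Acal$ be $\varepsilon$-fat shattered, with thresholds $t_i\in(0,1)$ and witnesses $L(S_I,\cdot)$, where $S_I\in\Scal$. For each $i$, apply Lemma~\ref{lem:ratio} to $A_i$, $t_i$, and $\Fcal=\{S_I:I\subseteq[N]\}$. The resulting polynomials $f_i$ and $g_i$ satisfy the assumptions of Lemma~\ref{lem:rank} with $\rho_I=S_I$, $\ell=mn$, $\nu=ns$, and $\Delta=6m^2/\varepsilon$. Hence
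\[
  N\le5\,ns\ln\frac{168\,m^3}{s\varepsilon}\le15\,ns\ln\frac{6m}{\varepsilon}.\qedhere
\]
\end{proof}

For $\varepsilon\le1/2$, this bound is $\Ord(ns\cdot(\log m+\log(1/\varepsilon)))$. Both classes in Theorem~\ref{thm:previous} satisfy our hypothesis, and the additional terms $k\log(d/k)$ and $\log n$ there are non-negative. Both parts of Theorem~\ref{thm:previous} therefore follow.

\section{CONCLUSION AND DISCUSSION}
We have shown that the fat-shattering bounds of \citet{Sakaue2023} follow from one pair of polynomials per input and one comparison of a trace with a rank. The argument makes no assumption on the rank of $SA$, on spectral gaps, or on the size of the entries of $S$. It also explains why the factor $k$ disappears. The $\binom mk$ ways to select eigenvalues enter only as the number of terms in \eqref{eq:power}. The exponent $q$ needs to grow only with the logarithm of that number, and the final bound grows only with the logarithm of $q$.

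Both lemmas rely on a margin. They therefore do not replace the GJ tools of \citep{Sakaue2023} for other purposes, such as the pseudo-dimension bounds given there for general sparse classes and for the Nystr\"om method. We leave open whether the $\log(1/\varepsilon)$ term in Theorem~\ref{thm:main} can be removed, which would amount to an $\tilde\Ord(ns)$ bound on the pseudo-dimension of the exact SCW loss.

\begin{thebibliography}{99}

\bibitem[Ahsen and Vidyasagar(2019)]{Ahsen2019}
M.~E. Ahsen and M.~Vidyasagar.
An approach to one-bit compressed sensing based on probably approximately correct learning theory.
\emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Albert(1972)]{Albert1972}
A.~Albert.
\emph{Regression and the Moore--Penrose Pseudoinverse}.
Academic Press, 1972.

\bibitem[Alon(2009)]{Alon2009}
N.~Alon.
Perturbed identity matrices have high rank: Proof and applications.
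\emph{Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem[Anthony and Bartlett(1999)]{Anthony1999}
M.~Anthony and P.~L. Bartlett.
\emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press, 1999.

\bibitem[Bartlett et~al.(2022)]{Bartlett2022}
P.~Bartlett, P.~Indyk, and T.~Wagner.
Generalization bounds for data-driven numerical linear algebra.
In \emph{COLT}, 2022. arXiv:2206.07886.

\bibitem[Clarkson and Woodruff(2009)]{Clarkson2009}
K.~L. Clarkson and D.~P. Woodruff.
Numerical linear algebra in the streaming model.
In \emph{STOC}, 2009.

\bibitem[Clarkson and Woodruff(2017)]{Clarkson2017}
K.~L. Clarkson and D.~P. Woodruff.
Low-rank approximation and regression in input sparsity time.
\emph{Journal of the ACM}, 63(6), 2017.

\bibitem[Decell(1965)]{Decell1965}
H.~P. Decell, Jr.
An application of the Cayley--Hamilton theorem to generalized matrix inversion.
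\emph{SIAM Review}, 7(4):526--528, 1965.

\bibitem[Fiedler(1974)]{Fiedler1974}
M.~Fiedler.
Additive compound matrices and an inequality for eigenvalues of symmetric stochastic matrices.
\emph{Czechoslovak Mathematical Journal}, 24:392--402, 1974.

\bibitem[Goldberg and Jerrum(1995)]{Goldberg1995}
P.~W. Goldberg and M.~R. Jerrum.
Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.
\emph{Machine Learning}, 18:131--148, 1995.

\bibitem[Gupta and Roughgarden(2017)]{Gupta2017}
R.~Gupta and T.~Roughgarden.
A PAC approach to application-specific algorithm selection.
\emph{SIAM Journal on Computing}, 46(3):992--1017, 2017.

\bibitem[Hong et~al.(2024)]{Hong2024}
H.~Hong, D.~Profili, and J.~R. Sendra.
Conditions for eigenvalue configurations of two real symmetric matrices (symmetric polynomial approach).
arXiv:2401.00089, 2024.

\bibitem[Indyk et~al.(2019)]{Indyk2019}
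P.~Indyk, A.~Vakilian, and Y.~Yuan.
Learning-based low-rank approximations.
In \emph{NeurIPS}, 2019.

\bibitem[Le et~al.(2026)]{Le2026}
T.~Q. Le, A.~T. Nguyen, and V.~A. Nguyen.
Provably data-driven multiple hyper-parameter tuning with structured loss function.
arXiv:2602.02406, 2026.

\bibitem[Musco and Musco(2015)]{Musco2015}
C.~Musco and C.~Musco.
Randomized block Krylov methods for stronger and faster approximate singular value decomposition.
In \emph{NeurIPS}, 2015.

\bibitem[Nguyen and Nguyen(2026a)]{Nguyen2026a}
A.~T. Nguyen and V.~A. Nguyen.
Provably data-driven projection method for quadratic programming.
In \emph{AAAI}, 2026.

\bibitem[Nguyen and Nguyen(2026b)]{Nguyen2026b}
A.~T. Nguyen and V.~A. Nguyen.
Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function.
arXiv:2608.17343, 2026.

\bibitem[R{\'o}nyai et~al.(2001)]{Ronyai2001}
L.~R{\'o}nyai, L.~Babai, and M.~K. Ganapathy.
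On the number of zero-patterns of a sequence of polynomials.
\emph{Journal of the American Mathematical Society}, 14(3):717--735, 2001.

\bibitem[Sakaue and Oki(2023)]{Sakaue2023}
S.~Sakaue and T.~Oki.
Improved generalization bound and learning of sparsity patterns for data-driven low-rank approximation.
In \emph{AISTATS}, PMLR 206:1--10, 2023. arXiv:2209.08281.

\bibitem[Sarl{\'o}s(2006)]{Sarlos2006}
T.~Sarl{\'o}s.
Improved approximation algorithms for large matrices via random projections.
In \emph{FOCS}, 2006.

\bibitem[Warren(1968)]{Warren1968}
H.~E. Warren.
Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\end{thebibliography}

\end{document}
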